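# Computing D-Optimal Designs without Pricing: Guarantees for Bit Flips and Bit Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a D-optimal design problem has exponentially many candidate experiments, the known guarantees for local search require solving or approximating an NP-hard pricing problem. Statistical software instead changes one factor of one experiment at a time. We determine how much such small moves can lose, for two-level models with $p$ parameters and $k$ experiments. In the unconstrained first-order model, every local optimum of coordinate exchange has D-efficiency at least $(k-p+1)/k$, which is the guarantee known for exact pricing. When each experiment must be independent in a matroid, bit flips and bit swaps guarantee $(k-p)/(8k)$. Under a single knapsack constraint, their efficiency can be polynomially small. In the unconstrained full model of any order $\ell$, bit flips and the replication of existing experiments guarantee $1-4\ell p/(k-2p)$, although pricing is hard to approximate beyond $1/2$ already for $\ell=2$.

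## 1. Introduction.

A D-optimal design is a choice of $k$ experiments that maximizes the determinant of the information matrix of a regression model. When an experiment is a setting of $d$ two-level factors, there can be $2^d$ candidates, and an algorithm must work without listing them. We use the experiment-constrained formulation of Pillai, Ponte, Fampa, Lee, Singh and Xie [11].

Let $\mathcal Y\subseteq\{0,1\}^d$ be the set of allowable experiments. A *model* is a family $\mathcal M$ of $p$ subsets of $[d]$ that contains the singletons and is closed under taking subsets. Its *order* $\ell$ is the size of its largest member. It is *full* if it contains every set of size at most $\ell$, and *partial* otherwise. The *design point* of an experiment $x$ is $v(x)=(\prod_{j\in T}x_j)_{T\in\mathcal M}$.

A *design* is a list $X=(x^1,\dots,x^k)$ of elements of $\mathcal Y$, called *runs*, for which $S=\sum_i v(x^i)v(x^i)^\top$ is nonsingular. Repetitions are allowed, and the goal is to maximize $\det S$. We compare designs with the continuous relaxation

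$$
\phi_R=\max\Big\{\ln\det\sum_{x\in\mathcal Y}\lambda(x)v(x)v(x)^\top:\ \sum_{x\in\mathcal Y}\lambda(x)=k,\ \lambda\ge0\Big\},
$$

and define the *efficiency* of $X$ as $\operatorname{eff}(X)=(e^{-\phi_R}\det S)^{1/p}$. A lower bound on efficiency is also an approximation guarantee against the best design.

A local search move replaces one run by another allowable experiment. A *flip* changes one coordinate of the run. A *swap* changes one of its ones to zero and one of its zeros to one. A *replication* replaces the run by a copy of another run. A design is a *local optimum* for a family of moves if none of them increases $\det S$.

Fedorov's exchange method [3] allows every replacement. Madan, Singh, Tantipongpipat and Xie [8] proved that its local optima have efficiency at least $(k-p+1)/k$, and Lau and Zhou [6] extended the analysis. For implicit $\mathcal Y$, finding the best replacement is the *pricing problem* $\max_{x\in\mathcal Y}v(x)^\top Gv(x)$ with $G\succeq0$, which is solved by integer programming in [11, 12]. Using semidefinite approximate pricing, Pillai et al. obtain efficiency

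$$
\frac{k-p+1}{k}\cdot\frac{p}{p+k(\pi/2-1)} \tag{1}
$$

for the unconstrained first-order model. They show that second-order pricing is NP-hard to approximate beyond $1/2$. They ask for an approximation algorithm for it, as a route to a second-order analogue of (1).

The coordinate-exchange algorithm of Meyer and Nachtsheim [9], used in `JMP`, avoids pricing. For two-level factors it is local search with flips. Its update formulas are studied in [13], but we know of no worst-case bound on the quality of its local optima. Pillai et al. use flips and swaps as a heuristic before calling their integer program. In their experiments the integer program rarely improved on this heuristic under a cardinality constraint, and did so more often under knapsack constraints. This suggests the question of the present paper: *what can be guaranteed if the pricing step is dropped?*

### 1.1. Our results and contributions.

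**First-order models.** Without side constraints, flips achieve the guarantee known for exact pricing.

**Theorem 1.** *In the first-order model with $\mathcal Y=\{0,1\}^d$, every local optimum for flips satisfies*
$$\operatorname{eff}(X)\ge\frac{k-p+1}{k}.$$
*Moreover, with levels coded as $\pm1$, we have $(S^{-1})_{jj}\le1/(k-p+1)$ for every factor $j$.*

This improves on (1) for all $k$ and $p$. As $k/p$ grows, the new bound tends to one and (1) tends to zero. The order $p/k$ of the loss is optimal (Proposition 1).

**Side constraints.** Call $\mathcal Y$ *$t$-decomposable* for a family of moves if the following holds for all $x,y\in\mathcal Y$. The difference $y-x$ is a sum of vectors $u$ with pairwise disjoint supports of size at most $t$, and each $x+u$ is an allowable experiment reachable from $x$ by one move.

A *generalized matroid* is a family $\{B\cap[d]\}$, where $B$ ranges over the bases of a matroid on a superset of $[d]$. Examples include the independent sets of a matroid, and the regions given by lower and upper cardinality bounds on a laminar family of groups of factors [10, 15].

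**Theorem 2.** *Consider the first-order model.*

*(i) If $\mathcal Y$ consists of the independent sets of a matroid, then every local optimum for flips and swaps satisfies*
$$\operatorname{eff}(X)\ge\frac{k-p}{8k}.$$

*(ii) If $\mathcal Y$ is $t$-decomposable for a family of moves, then every local optimum for that family satisfies*
$$\operatorname{eff}(X)\ge\frac{k-p}{2te^{t+1}k}.$$
*In particular, flips and swaps guarantee $(k-p)/(81k)$ on every generalized matroid.*

Here the matroid restricts the factors within one experiment. This differs from determinant maximization under matroid constraints [7], where it restricts the selected set of experiments.

Part (i) covers the cardinality constraint of [11]. Their knapsack constraints behave differently. Proposition 2 gives one knapsack constraint and a design of efficiency $O(d^{-1/4})$ that cannot be improved even by changing $2\sqrt d$ coordinates of a run.

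**Higher-order models.** The *leverage* of run $i$ is $\tau_i=v(x^i)^\top S^{-1}v(x^i)$. Let $\tau_{\min}$ and $\tau_{\max}$ be the smallest and largest of these $k$ numbers.

**Theorem 3.** *In the full model of order $\ell$ with $\mathcal Y=\{0,1\}^d$, every local optimum for flips with $\tau_{\max}<1$ satisfies*
$$\operatorname{eff}(X)\ge1-\frac{4\ell p}{k}\cdot\frac{\tau_{\max}}{\tau_{\min}(1-\tau_{\max})}.$$
*If $k>2p$, every local optimum for flips and replications satisfies*
$$\operatorname{eff}(X)\ge1-\frac{4\ell p}{k-2p}.$$

Thus a neighborhood of at most $kd+k^2$ moves gives efficiency $1-\epsilon$ with $k=O(\ell p/\epsilon)$ runs. For $\ell=2$, this supplies the local search guarantee sought in [11] without approximating the pricing problem.

Replication is an addition to standard coordinate exchange. At the cost of a larger budget, we can remove it and also treat partial models.

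**Theorem 4.** *Consider any model of order $\ell$ in which each factor occurs in at most $r$ monomials, with $\mathcal Y=\{0,1\}^d$. Let $K=p^4(p+1)^\ell$.*

*(i) If $k>2p$, every local optimum for flips and replications has efficiency at least $1-\ell rp/(k-2p)$.*

*(ii) If $k>2K$, every local optimum for flips has efficiency at least $1-\ell rK/(k-2K)$.*

Without side constraints, efficient designs can also be constructed by other means, such as Fedorov's method on the rows of an orthogonal array. The content of Theorems 1, 3 and 4 is that *every* local optimum is efficient.

### 1.2. Organization.

Section 2 derives the inequalities satisfied by local optima. Section 3 proves Theorems 1 and 2 and gives the negative examples. Section 4 proves Theorems 3 and 4. Section 5 lists open questions.

## 2. Local search with small neighborhoods.

Write $v_i=v(x^i)$ and $G=S^{-1}$. We have $\tau_i\le1$ and $\sum_i\tau_i=p$. Since the model contains the constant monomial, Cauchy–Schwarz gives $\tau_i\ge1/k$.

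Replacing $v_i$ by $v'=v_i+w$ multiplies the determinant by Fedorov's ratio [3],

$$
(1-\tau_i)(1+v'^\top Gv')+(v_i^\top Gv')^2=(1+v_i^\top Gw)^2+(1-\tau_i)\,w^\top Gw. \tag{2}
$$

By Cauchy–Schwarz, this is at most $1+v'^\top Gv'-\tau_i$. Hence a move can improve the design only if the new point has leverage $v'^\top Gv'>\tau_i$.

As in [8], we sum local optimality inequalities over the runs. The analysis there bounds the leverage of every candidate experiment. We instead extract information from the quadratic term $w^\top Gw$. This is related in spirit to Grover's comparison of local optima with averages [4].

Because $\mathcal M$ is closed under taking subsets, recoding the levels as $\pm1$ is an invertible linear change of the design points. It preserves efficiency, leverages and local optimality. We use this coding whenever there are no side constraints. Then $e^{\phi_R}=k^p$, by Hadamard's inequality, with equality for uniform weights.

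For a factor $j$, let $J=J_j=\{T\in\mathcal M:j\in T\}$ and $r_j=|J_j|$. Let $\Pi_j$ be the coordinate projection onto $J_j$, and set

$$
a_{ij}=v_i^\top G\Pi_jv_i,\qquad q_{ij}=v_i^\top\Pi_jG\Pi_jv_i .
$$

**Lemma 1.** *Without side constraints, a local optimum for flips satisfies, for every $j$,*
$$
\sum_i\big((1-\tau_i)q_{ij}+a_{ij}^2\big)\le r_j. \tag{3}
$$
*If $\tau_{\max}<1$ and $\beta:=\tau_{\max}/(1-\tau_{\max})$, then $\operatorname{tr}(G_{JJ}S_{JJ})\le r_j(1+\beta)$.*

*Proof.* Flipping factor $j$ corresponds to $w=-2\Pi_jv_i$. By (2), this move fails to improve the design exactly when
$$
(1-\tau_i)q_{ij}+a_{ij}^2\le a_{ij}. \tag{4}
$$
Sum over $i$ and use $\sum_ia_{ij}=\operatorname{tr}(G\Pi_jS)=r_j$. The last claim follows from $\sum_iq_{ij}=\operatorname{tr}(G_{JJ}S_{JJ})$. $\square$

**Lemma 2.** *If $k>2p$, a local optimum for replications has $\tau_{\max}<1$ and*
$$\frac{\beta}{\tau_{\min}}\le\frac{k}{k-2p},\qquad\beta\le\frac{p}{k-2p}.$$

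*Proof.* Consider replacing a run of smallest leverage by one of largest leverage. By (2),
$$
\tau_{\max}\le\frac{\tau_{\min}}{1-\tau_{\min}}. \tag{5}
$$
Since $\tau_{\min}\le p/k<1/2$, we get $\tau_{\max}<1$ and $\beta\le\tau_{\min}/(1-2\tau_{\min})$. Both bounds follow. $\square$

**Running time.** The determinant is an integer between $1$ and $k^p$. A search that accepts only moves gaining a factor greater than $1+k^{-3}$ therefore stops after $O(k^3p\ln k)$ moves. Our guarantees use local optimality only through (3), (5), and (6) below. At such an approximate local optimum, these inequalities hold with their right-hand sides multiplied by $1+k^{-2}$.

## 3. Theoretical results for first-order models.

In this section $p=d+1$ and $v(x)=(1,x)$, with the constant in coordinate $0$. Let $H$ be the $d\times d$ block of $G$ indexed by the factors. Since $S_{00}=k$, Jacobi's identity gives $\det S=k/\det H$.

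### 3.1. Local optima without side constraints.

*Proof of Theorem 1.* Here $r_j=1$, $q_{ij}=G_{jj}$ and $a_{ij}=x^i_j(Gv_i)_j$. Therefore
$$\sum_ia_{ij}^2=(GSG)_{jj}=G_{jj},$$
and (3) reads $(k-p+1)G_{jj}\le1$. Hadamard's inequality for $H$ now gives $\det S\ge k(k-p+1)^d\ge(k-p+1)^p$. $\square$

The next example shows that a loss of order $p/k$ can occur.

**Proposition 1.** *Let $2\le n\le p$ be powers of two, and let $k=(n-\frac12)p$. There is a local optimum for flips with efficiency*
$$\frac{2^{-1/n}}{1-1/(2n)}=1-\frac{\ln2-1/2}{n}+O(n^{-2}),$$
*while the best design has efficiency $1-O(n^{-2})$.*

*Proof.* Take a Hadamard matrix of order $p$ with rows $b_1,\dots,b_p$ and first column all ones. Use row $b_s$ with multiplicity $n_s$, where $n_s=n/2$ for $p/n$ of the rows and $n_s=n$ for the others. Then
$$\det S=p^p\prod_sn_s,\qquad G=\sum_s\frac{b_sb_s^\top}{p^2n_s}.$$
The first identity gives the stated efficiency. For a run equal to $b_s$, the second gives $\tau_i=1/n_s$, $a_{ij}=1/(pn_s)$ and $q_{ij}=(n+1)/(pn^2)$. Thus (4) becomes
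$$\frac{(n_s-1)(n+1)}{n^2}+\frac1{pn_s}\le1 .$$
For $n_s=n$ this follows from $p\ge n$. For $n_s=n/2$, both terms are at most $1/2$.

Using half of the rows $n$ times and the other half $n-1$ times gives efficiency $\sqrt{n(n-1)}/(n-\frac12)=1-O(n^{-2})$. $\square$

### 3.2. Local optima under matroid constraints.

We now use $0/1$ levels. Brualdi's exchange theorem [1] states that for any two bases $B,B'$ of a matroid there is a bijection $\pi:B\setminus B'\to B'\setminus B$ such that each $B-e+\pi(e)$ is a basis. Restricted to $[d]$, each such exchange is a swap, a flip, or no change. Hence generalized matroids are $2$-decomposable for flips and swaps. Since $4e^3<81$, the last sentence of Theorem 2 follows from the general bound in (ii).

*Proof of Theorem 2.* We may assume $k>p$. For $x,y\in\mathcal Y$, fix a decomposition $\mathcal U(x,y)$ of $y-x$ into moves. For each $u\in\mathcal U(x^i,y)$, local optimality and (2) give
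$$(1-\tau_i)u^\top Hu\le-2v_i^\top G(0,u).$$
Sum over $u$ and $i$. Since $\sum_iv_i=Se_0$, we obtain
$$\sum_i(1-\tau_i)\sum_{u\in\mathcal U(x^i,y)}u^\top Hu\le2\sum_iv_i^\top G\big(v_i-v(y)\big)=2(p-1)=2d .$$
Let $x$ be a random run, equal to $x^i$ with probability $(1-\tau_i)/(k-p)$. We have shown that
$$
\mathbb E_x\sum_{u\in\mathcal U(x,y)}u^\top Hu\le\frac{2d}{k-p}\qquad\text{for every }y\in\mathcal Y. \tag{6}
$$

Let $\lambda^*$ solve the relaxation, and let $\Sigma$ be the covariance matrix of the distribution $\lambda^*/k$. Then $e^{\phi_R}=k^p\det\Sigma$, so $\operatorname{eff}(X)^p=1/(k^d\det(H\Sigma))$. It therefore suffices to prove
$$
\det(H\Sigma)\le\Big(\frac{c}{k-p}\Big)^d, \tag{7}
$$
with $c=8$ for (i) and $c=2te^{t+1}$ for (ii). Indeed, (7) gives $\operatorname{eff}(X)\ge\big(\frac{k-p}{ck}\big)^{d/p}\ge\frac{k-p}{ck}$.

*Part (i).* Define $\nu(y)=(\sum_jH_{jj}y_j)^{1/2}$. The decomposition $\mathcal U(x,0)$ consists of single deletions, so (6) gives $\mathbb E\,\nu(x)^2\le2d/(k-p)$.

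For a swap $u=e_j-e_l$ we have $\sqrt{H_{jj}}\le\sqrt{H_{ll}}+\sqrt{u^\top Hu}$. For an insertion $u=e_j$ we have $H_{jj}=u^\top Hu$. The supports are disjoint, so the Euclidean triangle inequality gives
$$\nu(y)\le\nu(x)+\Big(\sum_{u\in\mathcal U(x,y)}u^\top Hu\Big)^{1/2}.$$
Taking $L^2$ norms over $x$ and using (6), we get $\nu(y)^2\le8d/(k-p)$ for every $y\in\mathcal Y$. Now draw $y$ from $\lambda^*/k$. Hadamard's inequality, the bound $\Sigma_{jj}\le\mathbb Ey_j$, and the AM–GM inequality give
$$\det(H\Sigma)\le\prod_jH_{jj}\,\mathbb Ey_j\le\Big(\frac{\mathbb E\,\nu(y)^2}{d}\Big)^d\le\Big(\frac8{k-p}\Big)^d.$$

*Part (ii).* We need to compare the second moment of a sum of moves with the second moments of the individual moves. In the semidefinite order this can cost a factor $d$. The next lemma shows that for determinants the cost per dimension depends only on $t$. Its sampling idea is borrowed from rate bounds for locally decodable and locally recoverable codes [5, 14].

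**Lemma 3.** *Let $\mathcal U$ be a random family of vectors in $\mathbb R^d$, taking finitely many values, whose members have pairwise disjoint supports of size at most $t$. Put*
$$z=\sum_{u\in\mathcal U}u,\qquad C=\mathbb E\,zz^\top,\qquad N=\mathbb E\sum_{u\in\mathcal U}uu^\top .$$
*Then $\det C\le(te^{t+1})^d\det N$.*

*Proof.* Since $C\preceq dN$, we may assume that $N$ is nonsingular. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $N^{-1/2}CN^{-1/2}$.

Let $\xi_1,\dots,\xi_d$ be uniform on $[0,1]$, independent of each other and of $\mathcal U$, with order statistics $\xi_{(1)}\le\dots\le\xi_{(d)}$. For $\sigma\in(0,1)$, put $\Omega=\{j:\xi_j\le\sigma\}$ and
$$\hat z=\sum_{u\in\mathcal U:\ \operatorname{supp}u\subseteq\Omega}\sigma^{-|\operatorname{supp}u|}\,u .$$
Given $\mathcal U$, the error $z-\hat z$ is a sum of mean-zero vectors. They are independent because the supports are disjoint. Thus $\mathbb E(z-\hat z)(z-\hat z)^\top\preceq(\sigma^{-t}-1)N$, and
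$$\mathbb E\|N^{-1/2}(z-\hat z)\|^2\le(\sigma^{-t}-1)d .$$

Given $\Omega$, the vector $N^{-1/2}\hat z$ lies in a fixed subspace of dimension $|\Omega|$. Let $P$ be the projection onto its orthogonal complement. The conditional expectation of the same squared norm is at least
$$\operatorname{tr}(PN^{-1/2}CN^{-1/2})\ge\sum_{a>|\Omega|}\mu_a,$$
by Ky Fan's principle. Since $a>|\Omega|$ exactly when $\xi_{(a)}>\sigma$, we conclude that
$$\sum_a\mu_a\Pr[\xi_{(a)}>\sigma]\le(\sigma^{-t}-1)d .$$
Multiply by $(t+1)\sigma^t$ and integrate over $(0,1)$. This gives $\sum_a\mu_a\mathbb E\xi_{(a)}^{t+1}\le td$, so $\prod_a\mu_a\mathbb E\xi_{(a)}^{t+1}\le t^d$ by AM–GM. Finally, Jensen's inequality gives
$$\prod_a\mathbb E\xi_{(a)}^{t+1}\ge\exp\Big((t+1)\sum_j\mathbb E\ln\xi_j\Big)=e^{-(t+1)d}.\qquad\diamond$$

Draw $y$ from $\lambda^*/k$ independently of $x$, and apply Lemma 3 to $\mathcal U(x,y)$. By independence, $C=\mathbb E(y-x)(y-x)^\top\succeq\Sigma$. By (6), $\operatorname{tr}(HN)\le2d/(k-p)$. Therefore
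$$\det(H\Sigma)\le(te^{t+1})^d\det(HN)\le\Big(\frac{2te^{t+1}}{k-p}\Big)^d,$$
which is (7). $\square$

Some constant loss is necessary, even as $k\to\infty$. Take $d=5$ and the constraint $\sum_jx_j\le2$. Use $3m$ copies of $0$ and $2m$ copies of each vector of weight two. The points of weight $0$, $1$ and $2$ then have leverages $\frac1{3m}$, $\frac{11}{48m}$ and $\frac1{4m}$. No flip or swap increases leverage, so this is a local optimum. Its efficiency does not depend on $m$. It is less than one, because shifting weight to $0$ improves the relaxed objective.

### 3.3. Bad local optima under a knapsack constraint.

For $k\ge2p$, exact pricing guarantees efficiency above $1/2$ under any side constraints [8]. Small moves do not.

**Proposition 2.** *Let $s\ge64$ be a power of four, let $d=2s-1$, and let $k$ be any positive multiple of $p=2s$. There is a region $\mathcal Y$, defined by one knapsack constraint, with a design of efficiency $O(d^{-1/4})$ that is a local optimum for replications and for all moves changing at most $2\sqrt d$ coordinates.*

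*Proof.* Write an experiment as $(w,z)\in\{0,1\}^{s-1}\times\{0,1\}^s$, and let $|\cdot|$ count ones. The constraint is
$$4\sqrt s\,|w|+|z|\le4\sqrt s+\frac{s+\sqrt s}{2}.$$
Let $b_0,\dots,b_{s-1}$ be the rows of a Hadamard matrix with all row sums equal to $\sqrt s$. A Kronecker power of $\mathbf 1\mathbf 1^\top-2I_4$ is such a matrix. Put $w^0=0$ and $w^a=e_a$ for $1\le a<s$. The design consists of $m=k/p$ copies of each of the $2s$ experiments
$$\big(w^a,\ (\mathbf 1\pm b_a)/2\big),\qquad0\le a<s .$$
These are allowable, since they have $|w|\le1$ and $|z|=(s\pm\sqrt s)/2$.

In the coordinates $(1-|w|,\,w,\,2z-\mathbf 1)$, the information matrix is $\operatorname{diag}(2mI_s,2msI_s)$. Thus every experiment with $|w|\le1$ has leverage exactly $1/m$, and no move to such an experiment is improving. An allowable experiment with $|w|\ge2$ has $|z|\le(s-\sqrt s)/2-3\sqrt s$. Its Hamming distance from every run is at least $3\sqrt s>2\sqrt d$. This proves local optimality.

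The covariance matrix of a uniformly chosen run is block diagonal. Its $w$-block has diagonal entries at most $1/s$, and its $z$-block is $I_s/4$. Its determinant is therefore at most $s^{-(s-1)}4^{-s}$.

For comparison, let $c=\sqrt s/8$ and sample an allowable experiment as follows. With probability $1/2$, take a uniformly chosen run. Otherwise, choose $c$ coordinates of $w$ uniformly, fill them with independent fair bits, and set all other coordinates to zero. By the law of total covariance, the covariance matrix of this distribution dominates $\operatorname{diag}(\frac c{8s}I_{s-1},\frac18I_s)$. Hence
$$\operatorname{eff}(X)^{2s}\le(8/c)^{s-1}2^s,$$
which gives $\operatorname{eff}(X)=O(s^{-1/4})$. $\square$

## 4. Theoretical results for higher-order models.

In this section there are no side constraints, and the levels are $\pm1$. We view the monomials $\chi_T=\prod_{j\in T}x_j$ as functions on the runs, with inner product
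$$\langle f,g\rangle=\frac1k\sum_if(i)g(i).$$
They are unit vectors with Gram matrix $S/k$.

Order $\mathcal M$ by size, breaking ties by $\sum_{j\in T}2^j$, and denote this order by $\prec$. Apply Gram–Schmidt in this order. Let $g_T$ be the residual of $\chi_T$, and put
$$h_T=\|g_T\|^2\in(0,1],\qquad\psi_T=g_T/\sqrt{h_T},\qquad\eta_T=-\ln h_T .$$
Since $\det(S/k)=\prod_Th_T$, we have
$$
\operatorname{eff}(X)=\exp\Big(-\frac1p\sum_T\eta_T\Big). \tag{8}
$$

### 4.1. Full models.

Let $E$ be the set of pairs $\{T-j,T\}$ with $j\in T\in\mathcal M$. We first show that the functions $\chi_T\psi_T$ change little along the edges of the graph $(\mathcal M,E)$. This graph has a spectral gap, so on average they are close to one common function. The triangular Gram–Schmidt matrix is then nearly symmetric, and hence nearly diagonal.

*Proof of Theorem 3.* The second assertion follows from the first and Lemma 2. For the first, put
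$$\delta=\frac{\ell\beta p}{k\tau_{\min}}\ge\ell\beta .$$
We must show that $\operatorname{eff}(X)\ge1-4\delta$, so we may assume $\delta<1/4$. Define the unit vectors $f_T=\chi_T\psi_T$.

**Lemma 4.** *For $j\in T\in\mathcal M$, we have $\|f_T-f_{T-j}\|^2\le\eta_T-\eta_{T-j}$. Moreover,*
$$\sum_{\{T-j,T\}\in E}(\eta_T-\eta_{T-j})\le\ell p\beta .$$

*Proof.* If $U\prec T-j$, then $U\triangle\{j\}$ precedes $T$. It also belongs to $\mathcal M$, because the model is full. Thus $x_jg_{T-j}$ equals $\chi_T$ plus a combination of earlier monomials, and $\langle g_T,x_jg_{T-j}\rangle=h_T$. Writing $\Delta=\eta_T-\eta_{T-j}$, we get $\langle f_T,f_{T-j}\rangle=e^{-\Delta/2}$. Therefore
$$\|f_T-f_{T-j}\|^2=2(1-e^{-\Delta/2})\le\Delta .$$

For the second claim, fix $j$ and let $J=J_j$. For $T\in J$, let $h'_T$ be the squared distance from $\chi_T$ to the span of all $\chi_U$ with $U\notin J$ or $U\prec T$. Then $h'_T\le h_T$. The Schur complement formula gives $\prod_{T\in J}h'_T=1/\det(kG_{JJ})$.

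Let $h''_T$ be the squared distance from $\chi_T$ to the span of the $\chi_U$ with $U\in J$ and $U\prec T$. Then $\prod_{T\in J}h''_T=\det(S_{JJ}/k)$. Multiplication by $x_j$ is an isometry, and deleting $j$ preserves the order on $J$, so $h''_T\ge h_{T-j}$. By AM–GM and Lemma 1,
$$\prod_{T\in J}\frac{h_{T-j}}{h_T}\le\det(G_{JJ}S_{JJ})\le(1+\beta)^{r_j}.$$
Take logarithms and sum over $j$, using $\sum_jr_j=\sum_T|T|\le\ell p$. $\diamond$

The next lemma uses the standard coupling argument for spectral gaps; see [2].

**Lemma 5.** *Every $f:\mathcal M\to\mathbb R$ with mean $\bar f$ satisfies*
$$\sum_T(f(T)-\bar f)^2\le\sum_{\{U,T\}\in E}(f(T)-f(U))^2 .$$

*Proof.* Let $f$ be a nonconstant eigenvector of the Laplacian of the connected graph $(\mathcal M,E)$, with eigenvalue $\mu$. It suffices to show $\mu\ge1$.

Call $T$ and $U$ *close* if $|T\setminus U|\le1$ and $|U\setminus T|\le1$. Choose a close pair maximizing $m=|f(T)-f(U)|>0$, named so that $|T|\ge|U|$. After changing the sign of $f$ if necessary, $f(T)-f(U)=m$.

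We pair the steps out of $T$ with the steps out of $U$, using every step once and allowing either set to stay in place. The two deletions of any common element are paired with each other. The remaining steps are paired as follows.

- Suppose $T=W+a$ and $U=W+b$. Pair deleting $a$ from $T$ with deleting $b$ from $U$. If $|T|<\ell$, pair adding $b$ to $T$ with adding $a$ to $U$, and pair the two additions of any other element.
- Suppose $T=U+a$. Pair deleting $a$ from $T$ with $U$ staying, and pair adding $a$ to $U$ with $T$ staying. For $c\notin T$, pair adding $c$ to $U$ with adding $c$ to $T$ if $|T|<\ell$, and with $T$ staying otherwise.

Every resulting pair $(T',U')$ is close, and at least one has $T'=U'$. Subtracting the eigenvalue equations at $T$ and $U$ gives
$$\mu m=\sum_{(T',U')}\big(m-f(T')+f(U')\big)\ge m.\qquad\diamond$$

**Lemma 6.** $\sum_T(1-h_T)\le2p\delta$.

*Proof.* Let $\bar f=\frac1p\sum_Tf_T$. Applying Lemma 5 at each run, and then Lemma 4, gives
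$$\sum_T\|f_T-\bar f\|^2\le\ell p\beta .$$
The $\psi_T$ form an orthonormal basis of the span of the monomials, so $\sum_Tf_T(i)^2=\sum_T\psi_T(i)^2=k\tau_i$. Define a function on the runs by $D(i)=p\bar f(i)/(k\tau_i)$. Expanding the square gives
$$\sum_T\big(1-D(i)f_T(i)\big)^2=p-\frac{p^2\bar f(i)^2}{k\tau_i}=\frac p{k\tau_i}\sum_T\big(f_T(i)-\bar f(i)\big)^2 .$$
Average over $i$ and use $\chi_T^2=1$ to obtain
$$\sum_T\|\chi_T-D\psi_T\|^2\le\frac p{k\tau_{\min}}\,\ell p\beta=p\delta .$$

Put $R_{UT}=\langle\psi_U,\chi_T\rangle$ and $B_{UT}=\langle\psi_U,D\psi_T\rangle$. By Bessel's inequality, $\|R-B\|_F^2\le p\delta$. The matrix $B$ is symmetric, and $R_{TU}=0$ for $U\prec T$. Thus, for $U\prec T$,
$$R_{UT}^2\le2(R_{UT}-B_{UT})^2+2(R_{TU}-B_{TU})^2 .$$
Sum over these pairs and use $\sum_{U\prec T}R_{UT}^2=1-h_T$ for each $T$. $\diamond$

Lemma 6 still allows a few of the $h_T$ to be tiny, which could spoil (8). We control their contribution by a second use of Lemma 5. For $s\ge0$, let $F(s)$ be the fraction of sets $T$ with $\eta_T>s$. Apply Lemma 5 to the indicator of this family and integrate over $s$. By Lemma 4, whose increments are nonnegative,
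$$\int_0^\infty F(1-F)\,ds\le\ell\beta\le\delta .$$
Lemma 6 gives
$$\int_0^\infty e^{-s}F\,ds\le2\delta\qquad\text{and}\qquad(1-e^{-s})F(s)\le2\delta .$$
The last inequality implies $1-2\delta\le e^{-s}+1-F(s)$. Multiplying by $F(s)$ and integrating, we get
$$\frac1p\sum_T\eta_T=\int_0^\infty F\,ds\le\frac{3\delta}{1-2\delta}\le-\ln(1-4\delta).$$
The final step uses $-\ln(1-y)\ge y/(1-y/2)$ for $0\le y<1$. The theorem now follows from (8). $\square$

### 4.2. Partial models and flips alone.

*Proof of Theorem 4.* We first show that every local optimum for flips with $\tau_{\max}<1$ satisfies
$$
\operatorname{eff}(X)\ge(1+r\beta)^{-\ell}\ge1-\ell r\beta. \tag{9}
$$
Since $G_{JJ}\succeq S_{JJ}^{-1}$, all eigenvalues of $G_{JJ}S_{JJ}$ are at least one. By Lemma 1, the largest is then at most $1+r\beta$. For every coefficient vector $c\in\mathbb R^{\mathcal M}$, it follows that
$$(\Pi_jc)^\top S(\Pi_jc)\le(1+r\beta)\,c_J^\top(G_{JJ})^{-1}c_J\le(1+r\beta)\,c^\top Sc .$$
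Put $\Pi_T=\prod_{j\in T}\Pi_j$. If $c$ is the coefficient vector of $g_T$, then $\Pi_Tc=e_T$. Applying the inequality once for each $j\in T$ gives $1\le(1+r\beta)^\ell h_T$. This proves (9), and part (i) follows from Lemma 2.

For part (ii), we bound the leverages directly. Let $\Phi(c)=c^\top Sc+\|c\|_1^2$. The quantity $(v_i^\top\Pi_jc)^2$ is at most $q_{ij}\,c^\top Sc$ by Cauchy–Schwarz, and it is also at most $\|c\|_1^2$. Combine these two bounds with weights $1-\tau_i$ and $\tau_i$, and sum over $i$. By (3),
$$(\Pi_jc)^\top S(\Pi_jc)\le p\,\Phi(c),\qquad\text{so}\qquad\Phi(\Pi_jc)\le(p+1)\Phi(c).$$
Since $\mathcal M$ is closed under taking subsets, inclusion–exclusion gives
$$c_Te_T=\sum_{U\in\mathcal M,\ U\supseteq T}(-1)^{|U\setminus T|}\,\Pi_Uc .$$
The triangle inequality in the norm defined by $S$ yields $\sqrt k\,|c_T|\le p(p+1)^{\ell/2}\sqrt{\Phi(c)}$. Summing over $T$ and squaring gives $k\|c\|_1^2\le K\Phi(c)$.

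Now take $c=Gv_i$. Then $c^\top Sc=\tau_i$ and $\tau_i=v_i^\top c\le\|c\|_1$, so $(k-K)\tau_i^2\le K\tau_i$. Hence $\tau_{\max}\le K/(k-K)<1$ and $\beta\le K/(k-2K)$. Part (ii) follows from (9). $\square$

## 5. Conclusion.

For first-order models, dropping the pricing step preserves the guarantee of Fedorov's method when there are no side constraints. It costs a constant factor under matroid constraints, and it can cost a polynomial factor under one knapsack constraint. For unconstrained full models of any fixed order, flips and replications reach near-optimal designs with a budget linear in $p$.

Several questions remain open. We do not know whether flips alone suffice at a linear budget when $\ell\ge2$, since Theorem 4(ii) needs $k=p^{O(\ell)}$. We have not determined the best constants in Theorem 2, or whether the factor $r$ in Theorem 4(i) is necessary. It would also be useful to have a guarantee that allows interactions and matroid constraints together.
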